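# Optimal equilibrium selection in linearly coupled games without monotonicity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We minimize a smooth convex function over the variational generalized Nash equilibria of a linearly coupled game with convex local costs, compact convex local sets and strictly feasible shared constraints. Neither monotonicity nor symmetry is assumed. Given bounds on the problem data, a semi-decentralized algorithm converges to the set of globally optimal equilibria. If a positive semidefinite correction of fixed rank $\nu$ makes the game monotone, it reaches equilibrium gap $\varepsilon$ and exceeds the optimal value by at most $\delta$ in $O(\varepsilon^{-\nu/2}(\varepsilon^{-1}\log\log(4/\delta)+\delta^{-1/2}))$ rounds. Up to the double logarithm, no deterministic algorithm has a better dimension-free bound. For almost every perturbation of the linear costs along the $\nu$ corrected directions, the same algorithm attains the rate of the case $\nu=0$, with constants that depend on the perturbed game.**

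## I. Introduction

In a linearly coupled game, each agent pays a local cost and a price that is linear in the decisions of the others. Aggregative games with affine prices and polymatrix games have this form. Such a game can have many variational generalized Nash equilibria (v-GNEs), and a coordinator would like to reach the best one for a system-level objective.

Benenati, Ananduta and Grammatico [1] study this problem for monotone games with symmetric coupling. Their main theorem asserts that proximal best responses, combined with hybrid steepest descent, approach the set of optimal v-GNEs. It gives no rate. General monotone games are treated in [2], [3], and rates for monotone variational inequalities are proved in [4]–[6]. The best of these for a merely convex objective and no error bound [5] is a trade-off: $O(k^{-b})$ for the dual gap against $O(k^{b-1})$ for the objective, with $b\in(0,1)$. These later results allow nonlinear coupling, but all of them need monotonicity.

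Without monotonicity, the equilibrium set can be disconnected, and selection is NP-hard already in bimatrix games [7]. The closest positive results enumerate a low-dimensional variable. Vavasis [8] does so for the concave directions of a quadratic program, and Kannan and Theobald [9] for bimatrix games of fixed rank. Cummings, Kearns, Roth and Wu [10] optimize a linear objective over approximate equilibria of large finite aggregative games, by solving linear programs on a grid of aggregates. For polynomial problems, see the quasi-polynomial schemes of [11].

This paper removes both monotonicity and symmetry from the setting of [1], without replacing them by another structural assumption. We prove three results, in which $\nu$ is the number of directions used to convexify the game.

- A semi-decentralized algorithm converges to the globally optimal v-GNEs. After $k$ rounds, the equilibrium gap is $O((\log\log k/k)^{2/(\nu+2)})$ and the objective exceeds its optimal value by at most $O(k^{-4/(\nu+2)})$ (Theorem 1). For monotone linearly coupled games, $\nu=0$ and both rates improve on the trade-off of [5].
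- For every game and almost every perturbation of its linear costs along these directions, the rates become $O(\log\log k/k)$ and $O(1/k^2)$ (Theorem 2).
- For each fixed $\nu$, the worst-case complexity is optimal among dimension-free bounds for deterministic algorithms, up to the double logarithm (Theorem 3).

The enumeration follows [8]–[10], and the inner solver adapts [12]. To our knowledge, the resulting complexity, its matching lower bound and the almost-everywhere rate are new.

*Notation:* Norms are Euclidean or spectral, and logarithms have base 2. For a symmetric, possibly indefinite matrix $H$, we write $\|v\|_H^2:=\langle v,Hv\rangle$. The operations $v_+$ and $|v|$ are componentwise, $e_j$ is a standard basis vector, and $\mathrm P_V$ is the orthogonal projector onto a subspace $V$.

## II. The selection problem in non-monotone linearly coupled games

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize
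$$J_i(x_i,x_{-i})=\ell_i(x_i)+\Big\langle\sum_{j\ne i}C_{ij}x_j,x_i\Big\rangle,$$
subject to $m$ shared constraints $Ax\le b$. Let $\mathcal X:=\prod_i\mathcal X_i\subset\mathbb R^n$ and $\ell(x):=\sum_i\ell_i(x_i)$. Let $C$ have off-diagonal blocks $C_{ij}$ and zero diagonal blocks. The game mapping is $F:=\partial\ell+C$.

**Assumption 1.** *Each $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $A\bar x<b$ for some $\bar x\in\mathcal X$.*

The v-GNEs, together with their multipliers, form the set $\mathcal Z$ of pairs $\omega=(x,\lambda)$ such that
$$x\in\operatorname*{argmin}_{y\in\mathcal X}\ \ell(y)+\langle Cx+A^\top\lambda,y\rangle,\qquad 0\le\lambda\perp b-Ax\ge0.\tag{1}$$
The selection problem is to find
$$\phi^\star:=\min_{\omega\in\mathcal Z}\phi(\omega),\qquad\Omega^\star:=\operatorname*{argmin}_{\omega\in\mathcal Z}\phi(\omega).$$

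**Assumption 2.** *The function $\phi$ is convex and has an $L_\phi$-Lipschitz gradient.*

These correspond to Assumptions 1 and 4 of [1]. Its Assumptions 2 and 3 are dropped. We instead measure how much convexification the game needs.

**Definition 1.** *Let $Q=Q^\top\in\mathbb R^{n\times n}$, $B\in\mathbb R^{\nu\times n}$ and $P:=C+C^\top-Q+B^\top B$. The pair $(Q,B)$ is admissible of order $\nu$ if $\ell+\frac12\|\cdot\|_Q^2$ and $\ell+\frac12\|\cdot\|_P^2$ are convex on $\mathcal X$.*

**Remark 1.** An admissible pair always exists.

(a) In any game, take $Q=0$ and let $B^\top B$ be the negative part of $C+C^\top$. Then $P\succeq0$, and $\nu$ is the number of negative eigenvalues of $C+C^\top$.

(b) If $F+\frac12B^\top B$ is monotone, take $Q=P=\frac12(C+C^\top+B^\top B)$. Indeed, $\partial\ell+Q$ differs from this operator by a skew matrix, so $\ell+\frac12\|\cdot\|_Q^2$ has nondecreasing slopes along every segment. In particular, every monotone game admits $\nu=0$.

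(c) Let $J_i=\bar\ell_i(x_i)+\langle\bar C\operatorname{avg}(x),x_i\rangle$ with convex $\bar\ell_i$. Take $Q=0$ and $Bx=\sqrt N\bar B\operatorname{avg}(x)$, where $\bar B^\top\bar B$ is the negative part of $\bar C+\bar C^\top$. Then $\ell+\frac12\|\cdot\|_P^2=\sum_iJ_i+\frac12\|B\cdot\|^2$ is convex. Thus $\nu$ is at most the dimension of the aggregate, whatever $N$ is.

Fix an admissible pair and a bound $r>0$ on the norms of the multipliers in $\mathcal Z$. Such a bound follows from (7) in the Appendix. Set
$$W:=\mathcal X\times\{\lambda\ge0:\|\lambda\|\le r\},\qquad W':=\mathcal X\times\{\mu\ge0:\|\mu\|\le2r\}.$$
For $\omega=(x,\lambda)$ and $w=(y,\mu)$, define
$$\Psi(\omega,w):=\ell(x)-\ell(y)+\langle Cx,x-y\rangle-\tfrac12\|x-y\|_Q^2+\langle\lambda,b-Ay\rangle+\langle\mu,Ax-b\rangle.$$
The *equilibrium gap* is $G(\omega):=\max_{w\in W'}\Psi(\omega,w)$. For $Q=0$ it is a Lagrangian form of the Nikaido–Isoda gap [13].

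**Lemma 1.** *Under Assumption 1, $\mathcal Z$ is nonempty and compact, and $G$ is continuous. For $\omega\in W$:*

*(i) $G(\omega)\ge r\|(Ax-b)_+\|$, and $G(\omega)=0$ if and only if $\omega\in\mathcal Z$.*

*(ii) If $Q=0$, no agent gains more than $G(\omega)$ by a feasible unilateral deviation.*

*(iii) If $F$ is monotone and $Q=\frac12(C+C^\top)$, then $G$ dominates the dual gap: for all $(y,\mu)\in W'$ and $v\in F(y)$,*
$$\langle v+A^\top\mu,x-y\rangle+\langle b-Ay,\lambda-\mu\rangle\le G(\omega).$$

**Definition 2.** *A point $\omega\in W$ is an $(\varepsilon,\delta)$-solution if $G(\omega)\le\varepsilon$ and $\phi(\omega)\le\phi^\star+\delta$.*

As in [4]–[6], the condition on $\phi$ is one-sided. Two-sided accuracy is out of reach for zero-respecting first-order methods even in convex bilevel minimization [14].

## III. Optimal equilibrium selection algorithm

### A. Semi-decentralized selection

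We pad $Q$, $P$ and $B$ with zeros so that they act on $\omega$, and define
$$g(\omega):=\ell(x)+\langle b,\lambda\rangle,\qquad E:=\begin{bmatrix}Q-C&-A^\top\\A&0\end{bmatrix}.$$
For $V\in\{W,W'\}$ and $\rho>0$, the *proximal response* is
$$\mathcal R_V(\omega,c,\rho):=\operatorname*{argmin}_{w\in V}\ g(w)+\langle c,w\rangle+\tfrac\rho2\|w-\omega\|^2.$$
It decouples. Agent $i$ minimizes $\ell_i(y_i)+\langle c_i,y_i\rangle+\frac\rho2\|y_i-x_i\|^2$ over $\mathcal X_i$, as in [1], while an aggregator forms $c$ and projects the multiplier. One evaluation of $\mathcal R_V$ is a *round*.

Besides $r$ and $L_\phi$, the method uses a point $\omega^\circ\in W$ and positive constants
$$\kappa\ge\|E\|+\max\{\|P\|,\|Q\|\},\qquad D\ge\operatorname{diam}W',\qquad\Delta\ge\max_W\phi-\min_W\phi.$$
For example, any positive $\Delta\ge D\|\nabla\phi(\omega^\circ)\|+L_\phi D^2/2$ is valid.

---

**Algorithm 1** Inner solver $\mathrm{Solve}(z,\beta,\eta)$

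**Initialization.** Set $T=\lceil8\kappa D^2/\eta+2D\sqrt{\beta L_\phi/\eta}\,\rceil$ and $\omega_{-1}=\omega_0=\bar\omega_0=w_0=w'_0=\omega^\circ$.

1) For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:
$$\begin{aligned}
\tilde\omega_t&=\omega_{t-1}+\tfrac{t-1}{t}(\omega_{t-1}-\omega_{t-2}),\qquad v_t=(1-\alpha_t)\bar\omega_{t-1}+\alpha_t\omega_{t-1},\\
w_t&=\mathcal R_{W'}(w_{t-1},\ Qw_{t-1}-E\tilde\omega_t,\ \kappa),\\
\omega_t&=\mathcal R_W\big(\omega_{t-1},\ P\omega_{t-1}-B^\top z+E^\top w_t+\beta\nabla\phi(v_t),\ \kappa+2\beta L_\phi/t\big),\\
\bar\omega_t&=(1-\alpha_t)\bar\omega_{t-1}+\alpha_t\omega_t.
\end{aligned}$$

2) For $t=1,\dots,T$: $\ w'_t=\mathcal R_{W'}(w'_{t-1},\ Qw'_{t-1}-E\bar\omega_T,\ \kappa)$.

3) Return $\bar\omega_T$ and $\gamma=\Psi(\bar\omega_T,w'_T)+\frac12\|B\bar\omega_T-z\|^2+\eta$.

---

**Algorithm 2** Globally optimal v-GNE selection

**Initialization.** Choose tolerances $\delta_s\in(0,\Delta]$. Cover the ball of radius $\|B\|D$ about $B\omega^\circ$ by a family $\mathcal S_0$ of at most $(1+2\sqrt\nu\|B\|D)^\nu$ closed cubes of side $1/\sqrt\nu$ with disjoint interiors. If $\nu=0$, there is one cube, consisting of a single point.

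**Stage $s=0,1,\dots$** Set $\varepsilon_s=4^{-s}$, $\eta=\varepsilon_s/6$ and $j_s=\lceil\log(3\Delta/\delta_s)\rceil$. For each cube of $\mathcal S_s$, with center $z$, write $(\omega^j,\gamma_j):=\mathrm{Solve}(z,2^j\eta/\Delta,\eta)$. These pairs are computed only when needed.

1) If $\gamma_0>\varepsilon_s$, discard the cube.

2) Otherwise, if $\gamma_{j_s}\le\varepsilon_s$, the candidate of the cube is $\omega^{j_s}$.

3) Otherwise, bisect $\{0,\dots,j_s\}$ to find $j$ with $\gamma_j\le\varepsilon_s<\gamma_{j+1}$. The candidate is $(1-\vartheta)\omega^j+\vartheta\omega^{j+1}$, where $(1-\vartheta)\gamma_j+\vartheta\gamma_{j+1}=\varepsilon_s$.

Output a candidate $\hat\omega_s$ with the least value of $\phi$. Form $\mathcal S_{s+1}$ by splitting each remaining cube into $2^\nu$ equal cubes.

---

**Remark 2.** The aggregator never needs a description of $\ell_i$ or $\mathcal X_i$. Unlike in [1], each agent also reports two values of $\ell_i$ per call of Algorithm 1, and the bounds $r,D,\Delta,L_\phi$ must be available.

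We can now state the main result.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $(Q,B)$ be admissible of order $\nu$.*

*(i) Each $\hat\omega_s$ is well defined and is an $(\varepsilon_s,\delta_s)$-solution. If $\delta_s\to0$, then*
$$\lim_{s\to\infty}\operatorname{dist}(\hat\omega_s,\Omega^\star)=0.$$

*(ii) For all $\varepsilon,\delta\in(0,1]$, a suitable choice of $(\delta_s)$ gives an $(\varepsilon,\delta)$-solution in*
$$O\Big(\varepsilon^{-\nu/2}\Big(\frac{\log\log(4/\delta)}{\varepsilon}+\frac1{\sqrt\delta}\Big)\Big)\tag{2}$$
*rounds.*

*(iii) Let $\delta_s=\Delta(\varepsilon_s/\log(s+2))^2$, and let $\omega^{(k)}$ be the latest output after $k$ rounds. As $k\to\infty$,*
$$G(\omega^{(k)})=O\Big(\Big(\frac{\log\log k}{k}\Big)^{\frac2{\nu+2}}\Big),\qquad\phi(\omega^{(k)})-\phi^\star\le O\big(k^{-\frac4{\nu+2}}\big).$$

*The constants depend only on $\nu,\|B\|,\kappa,D,L_\phi,\Delta$.*

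The dependence of the exponents on $\nu$ is exceptional. For $\xi\in\mathbb R^\nu$, the *game tilted by $\xi$* has local costs $\ell_i(x_i)+\langle(B^\top\xi)_i,x_i\rangle$. Tilting preserves Assumption 1 and admissibility.

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds for Lebesgue-almost every $\xi\in\mathbb R^\nu$. Run Algorithm 2 on the game tilted by $\xi$, with bounds valid for that game and with $(\delta_s)$ as in Theorem 1(iii). Then $\sup_s|\mathcal S_s|<\infty$ and*
$$G(\omega^{(k)})=O\Big(\frac{\log\log k}{k}\Big),\qquad\phi(\omega^{(k)})-\phi^\star\le O\Big(\frac1{k^2}\Big).$$
*Here $G$, $\phi^\star$ and the constants depend on the tilted game.*

No smoothness of the local costs and no error bound is assumed in Theorem 2.

### B. Algorithm derivation

For $z\in\mathbb R^\nu$, let $\Psi_z(\omega,w):=\Psi(\omega,w)+\frac12\|Bx-z\|^2$ and $G_z(\omega):=G(\omega)+\frac12\|Bx-z\|^2$. Expanding the squares gives
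$$\Psi_z(\omega,w)=p_z(\omega)+\langle E\omega,w\rangle-q(w),\tag{3}$$
where
$$p_z(\omega):=g(\omega)+\tfrac12\|\omega\|_P^2-\langle z,B\omega\rangle+\tfrac12\|z\|^2,\qquad q(w):=g(w)+\tfrac12\|w\|_Q^2.$$
Admissibility says that $p_z$ and $q$ are convex. Hence $G_z$ is a convex majorant of $G$, and it is accurate where $Bx$ is close to $z$.

Minimizing $G_z+\beta\phi$ is therefore a convex-concave problem with bilinear coupling. Algorithm 1 is the accelerated primal-dual method of [12], in metrics that cancel $P$ and $Q$. This cancellation is the preconditioning idea of [1], [15].

**Lemma 2.** *Under the assumptions of Theorem 1, for $\beta,\eta>0$, the output $(\bar\omega,\gamma)$ of $\mathrm{Solve}(z,\beta,\eta)$ satisfies $\bar\omega\in W$ and*
$$G_z(\bar\omega)\le\gamma,\qquad\gamma+\beta\phi(\bar\omega)\le\min_W(G_z+\beta\phi)+2\eta.\tag{4}$$

It remains to find the weight $\beta$. Bisection on the objective value is used for bilevel minimization in [14]. We bisect on the exponent of $\beta$, as [16] does for step sizes, and then mix two neighboring solutions.

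**Lemma 3.** *Under the assumptions of Theorem 1, every candidate of stage $s$ has $G\le\varepsilon_s$. If a cube of $\mathcal S_s$ contains $B\omega^\star$ for some $\omega^\star\in\Omega^\star$, then it is not discarded and its candidate has $\phi\le\phi^\star+\delta_s$.*

Theorem 2 is a genericity statement in the spirit of Harsanyi [17]. It rests on a form of Minty's parametrization [18] that describes all tilted games with one map.

**Lemma 4.** *Under Assumption 1, there is a nonexpansive $\Theta:\mathbb R^\nu\to\mathbb R^\nu$ with the following property. For each $\xi$, each valid multiplier bound for the game tilted by $\xi$, and each bounded $Z\subset\mathbb R^\nu$, there is $c$ such that, in that game,*
$$\|\Theta(z-\xi)-\xi\|^2\le c\min_WG_z\qquad\text{for all }z\in Z.\tag{5}$$

### C. Optimality of the number of rounds

Consider deterministic algorithms that know all the data except $\mathcal X_1$. In each round they obtain one proximal response of agent 1, with arguments of their choice, and they may perform unlimited computation. Algorithm 2 belongs to this class.

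**Theorem 3.** *Let $\nu\ge0$ be an integer, $0<\varepsilon\le2^{-\nu}/144$, $0<\delta\le1/3$, and*
$$K\le\frac{\varepsilon^{-\nu/2}}{144\cdot8^\nu}\max\Big\{\frac1\varepsilon,\frac1{\sqrt{2\delta}}\Big\}.\tag{6}$$
*For every such algorithm using at most $K$ rounds, there is an instance satisfying Assumptions 1–2 on which its output is not an $(\varepsilon,\delta)$-solution. The instance has at most four agents, $C=C^\top$, an admissible pair $(0,B)$ of order $\nu$, and*
$$r=1,\quad\|B\|\le\sqrt2,\quad\kappa=6,\quad D^2=56+2\nu,\quad L_\phi=4,\quad\Delta=5.$$
*Its dimension grows with $K$ and $\varepsilon^{-\nu/2}$. For $\nu=0$ it is monotone.*

The bound is a product: in the worst case, the work for different cubes cannot be shared. The proof uses a resisting oracle, as in [19], [20], but must hide a solution near any one of many grid points.

**Lemma 5.** *Let $\bar n\ge M+2K'$, and let $\Pi:\mathbb R^{\bar n}\to\mathbb R^M$ select the first $M\ge1$ coordinates. Suppose a deterministic procedure adaptively requests at most $K'$ products with an orthogonal matrix $U\in\mathbb R^{\bar n\times\bar n}$ or with $U^\top$. Then $U$ can be chosen so that:*

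*(i) $Uf=f$, $\Pi f=e_j$ and $\|f\|^2\le1+K'/M$ for some $f$ and $j$;*

*(ii) $\|\Pi u\|^2\le2\|u\|\,\|u-Uu\|$ whenever the product $Uu$ is requested.*

## IV. Illustrative examples

*A disconnected equilibrium set.* Let $J_1=J_2=-x_1x_2$ on $[-1,1]^2$, with no shared constraint. The equilibria are $(0,0)$ and $\pm(1,1)$. With $Q=0$ and $Bx=x_1+x_2$, the gap $G(x)=|x_1|+|x_2|-2x_1x_2$ is nonconvex, whereas
$$G_z(x)=|x_1|+|x_2|+\tfrac12(x_1-x_2)^2-z(x_1+x_2)+\tfrac12z^2$$
is convex. For $\phi=\|x\|^2$, Algorithm 2 converges to the origin, which is unstable under proximal best responses.

*The metric in [1].* Let $\mathcal X_1=\mathcal X_2=[-2,2]$, $\ell_i(x_i)=-x_i$ and $C=0$. Impose $x_1+x_2\le0$, and take $\phi=\frac12\|x-(1,1)\|^2$. Then $\Omega^\star=\{(0,0,1)\}$.

Run [1, Alg. 1] with the permitted parameters $\rho_1=3$, $\rho_2=2$, $\tau=1/4$, and suppose that it converges to this point. The responses are then eventually interior, so they preserve $a=3x_1-2x_2$. The gradient step gives $a^{(k+1)}-1=(1-\beta^{(k)})(a^{(k)}-1)$. Since $\beta^{(k)}\to0$ and $\sum_k\beta^{(k)}=\infty$, we get $a^{(k)}\to1$, a contradiction.

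Thus [1, Thm. 1] needs a correction as printed: its fixed-point operator is nonexpansive in a weighted norm, while its gradient is Euclidean. Our proofs do not use that theorem.

## V. Conclusion

Under Assumptions 1–2, globally optimal v-GNEs of linearly coupled games can be selected by proximal responses without monotonicity or symmetry. Each convexified direction costs a factor of order $\varepsilon^{-1/2}$ in the deterministic worst case, but only a constant factor for almost every tilt. We give no rate for the distance to $\Omega^\star$. We also leave open the randomized complexity and whether the double logarithm is needed.

## Appendix

### A. Proof of Lemma 1

Let $\Omega:=\{y\in\mathcal X:Ay\le b\}$. By Kakutani's theorem, the map $x\mapsto\operatorname{argmin}_{y\in\Omega}\ell(y)+\langle Cx,y\rangle$ has a fixed point. Slater's condition supplies a multiplier, so $\mathcal Z\ne\varnothing$. Comparing $x$ with $\bar x$ in (1) gives
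$$\|\lambda\|\min_l(b-A\bar x)_l\le\langle\lambda,b-A\bar x\rangle\le\ell(\bar x)-\ell(x)+\langle Cx,\bar x-x\rangle.\tag{7}$$
The right side is bounded on $\mathcal X$, so the closed set $\mathcal Z$ is compact. These arguments hold for any square matrix $C$. The gap is continuous because $\Psi$ is continuous and $W'$ is compact.

(i) Write $G=G^{\rm p}+G^{\rm d}$, where $G^{\rm p}(\omega):=\max_{y\in\mathcal X}\Psi(\omega,(y,\lambda))\ge0$ and, on $W$,
$$G^{\rm d}(\omega):=\langle\lambda,b-Ax\rangle+2r\|(Ax-b)_+\|\ge\langle\lambda,(b-Ax)_+\rangle+r\|(Ax-b)_+\|.\tag{8}$$
Hence $G^{\rm d}=0$ is equivalent to the second condition in (1). For any $\lambda$, $G^{\rm p}=0$ means that $x$ minimizes the convex function $\ell(y)+\langle Cx+A^\top\lambda,y\rangle+\frac12\|y-x\|_Q^2$ over $\mathcal X$. The last term has zero derivative at $x$, so this is the first condition in (1).

(ii) For $y=(y_i,x_{-i})\in\Omega$, we have $\Psi(\omega,(y,0))=J_i(x)-J_i(y)+\langle\lambda,b-Ay\rangle\ge J_i(x)-J_i(y)$.

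(iii) The function $h:=\ell+\frac12\|\cdot\|_Q^2$ is convex, and $C-Q$ is skew. Therefore
$$\Psi(\omega,w)=h(x)-h(y)+\langle(C-Q)y,x-y\rangle+\langle A^\top\mu,x-y\rangle+\langle b-Ay,\lambda-\mu\rangle.$$
Since $v-Cy\in\partial\ell(y)$, we have $h(x)-h(y)\ge h'(y;x-y)\ge\langle v-Cy+Qy,x-y\rangle$. ∎

### B. Proof of Lemma 2

Let $f=g+\frac12\|\cdot\|_P^2+\langle c,\cdot\rangle$ and $H=\rho I-P$. The point $\omega^+=\mathcal R_W(\omega^-,P\omega^-+c,\rho)$ minimizes $f+\frac12\|\cdot-\omega^-\|_H^2$ over $W$. As $f$ is convex, for $\omega\in W$,
$$f(\omega^+)-f(\omega)\le\tfrac12\big(\|\omega-\omega^-\|_H^2-\|\omega-\omega^+\|_H^2-\|\omega^+-\omega^-\|_H^2\big).\tag{9}$$
The same holds with $(Q,W')$ in place of $(P,W)$.

Fix $\omega\in W$ and $w\in W'$. Put $d_t=\omega_t-\omega_{t-1}$, $d'_t=w_t-w_{t-1}$ and $S_t=t(t+1)/2$. Define
$$H_t=t(\kappa I-P)+2\beta L_\phi I,\qquad H'_t=t(\kappa I-Q).$$
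Since $\kappa I-P\succeq\|E\|I$ and $\kappa I-Q\succeq\|E\|I$, multiplying (9) by $t$ gives
$$\begin{aligned}&t\big[p_z(\omega_t)-p_z(\omega)+\langle E^\top w_t+\beta\nabla\phi(v_t),\omega_t-\omega\rangle\big]\\&\qquad\le\tfrac12\big(\|\omega-\omega_{t-1}\|_{H_t}^2-\|\omega-\omega_t\|_{H_t}^2\big)-\big(\tfrac t2\|E\|+\beta L_\phi\big)\|d_t\|^2,\end{aligned}\tag{10}$$
$$\begin{aligned}&t\big[q(w_t)-q(w)-\langle E\tilde\omega_t,w_t-w\rangle\big]\\&\qquad\le\tfrac12\big(\|w-w_{t-1}\|_{H'_t}^2-\|w-w_t\|_{H'_t}^2\big)-\tfrac t2\|E\|\|d'_t\|^2.\end{aligned}\tag{11}$$
We have $\bar\omega_t-v_t=\alpha_td_t$, $S_t\alpha_t=t$ and $S_t\alpha_t^2\le2$. Smoothness and convexity of $\phi$ therefore give
$$S_t\phi(\bar\omega_t)-S_{t-1}\phi(\bar\omega_{t-1})-t\phi(\omega)\le t\langle\nabla\phi(v_t),\omega_t-\omega\rangle+L_\phi\|d_t\|^2.\tag{12}$$

By (3), $t[\Psi_z(\omega_t,w)-\Psi_z(\omega,w_t)]$ equals the sum of the left sides of (10) and (11), without the gradient term, plus $t\langle E(\omega_t-\tilde\omega_t),w-w_t\rangle$. These last terms sum to
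$$T\langle Ed_T,w-w_T\rangle+\sum_{t=1}^T(t-1)\langle Ed_{t-1},d'_t\rangle\le\frac{\|E\|}2\Big(TD^2+\sum_{t=1}^Tt\big(\|d_t\|^2+\|d'_t\|^2\big)\Big).$$
By summation by parts, the differences of weighted distances in (10) and (11) contribute at most
$$\beta L_\phi D^2+\tfrac T2\big(\|\kappa I-P\|+\|\kappa I-Q\|\big)D^2.$$
Add (10), (11) and $\beta$ times (12), and sum over $t$. All terms in $\|d_t\|^2$ and $\|d'_t\|^2$ cancel, leaving
$$\sum_{t=1}^Tt\big[\Psi_z(\omega_t,w)-\Psi_z(\omega,w_t)\big]+\beta S_T\big(\phi(\bar\omega_T)-\phi(\omega)\big)\le(2\kappa T+\beta L_\phi)D^2.$$
Now $\bar\omega_T=S_T^{-1}\sum_tt\omega_t$, the function $\Psi_z(\cdot,w)$ is convex, and $\Psi_z(\omega,w_t)\le G_z(\omega)$. Maximizing over $w$ and $\omega$ yields
$$(G_z+\beta\phi)(\bar\omega_T)-\min_W(G_z+\beta\phi)\le\frac{4\kappa D^2}T+\frac{2\beta L_\phi D^2}{T^2}\le\eta.$$

For step 2, apply (9) with $H=\kappa I-Q\succeq0$. Comparison with $w'_{t-1}$ shows that $\Psi_z(\bar\omega_T,w'_t)$ is nondecreasing. Comparison with a maximizer, summed over $t$, gives $G_z(\bar\omega_T)-\Psi_z(\bar\omega_T,w'_T)\le\kappa D^2/T\le\eta$. Hence $G_z(\bar\omega_T)\le\gamma\le G_z(\bar\omega_T)+\eta$, and (4) follows. ∎

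### C. Proof of Lemma 3

The bisection keeps a left endpoint with $\gamma\le\varepsilon_s$ and a right endpoint with $\gamma>\varepsilon_s$. It thus finds the required $j$ even if $(\gamma_j)$ is not monotone. The first claim follows from $G\le G_z$, (4) and convexity of $G_z$.

The cubes of stage $s$ have side $\sqrt{\varepsilon_s/\nu}$. If one contains $B\omega^\star$, then $G_z(\omega^\star)\le\varepsilon_s/8\le\eta$; for $\nu=0$ this is trivial. With $\beta_j=2^j\eta/\Delta$, (4) gives
$$\gamma_j+\beta_j\big(\phi(\omega^j)-\phi^\star\big)\le3\eta.$$
Hence $\gamma_0\le4\eta<\varepsilon_s$, and the cube is kept. In step 2, $\gamma_{j_s}\ge0$ implies $\phi(\omega^{j_s})-\phi^\star\le3\Delta2^{-j_s}\le\delta_s$. In step 3, convexity and $\gamma_j\ge0$ show that the candidate $\omega$ satisfies
$$\beta_j(\phi(\omega)-\phi^\star)\le(1-\vartheta)(3\eta-\gamma_j)+\tfrac\vartheta2(3\eta-\gamma_{j+1})\le3\eta-\tfrac{\varepsilon_s}2=0.\qquad∎$$

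### D. Proof of Theorem 1

(i) Fix $\omega^\star\in\Omega^\star$. By induction and Lemma 3, some cube contains $B\omega^\star$ at every stage, and $\hat\omega_s$ is an $(\varepsilon_s,\delta_s)$-solution. If $\delta_s\to0$, every cluster point in the compact set $W$ has $G=0$ and $\phi\le\phi^\star$. By Lemma 1, it lies in $\Omega^\star$.

(ii) Each cube needs at most $3+\log j_s$ calls, with distinct indices $j\le j_s$, and each call takes $3T$ rounds. Since $2^{j_s}\le6\Delta/\delta_s$, we have $\sum_{j\le j_s}2^{j/2}\le8.5\sqrt{\Delta/\delta_s}$. Stage $s$ therefore takes at most
$$|\mathcal S_s|\Big[(3+\log j_s)\Big(3+\frac{144\kappa D^2}{\varepsilon_s}\Big)+51D\sqrt{\frac{L_\phi}{\delta_s}}\Big]\tag{13}$$
rounds, and $|\mathcal S_s|\le2^{\nu s}|\mathcal S_0|$.

Let $\bar s$ be the first stage with $\varepsilon_{\bar s}\le\varepsilon$, and take $\delta_s=\min\{\Delta,4^{\bar s-s}\delta\}$. For $s\le\bar s$, the bracket in (13) is $O(4^s\log\log(4/\delta)+2^{s-\bar s}\delta^{-1/2})$. Summing gives (2).

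(iii) The bracket is now $O(4^s\log(s+2))$. If $\omega^{(k)}=\hat\omega_s$ is the latest output, then stage $s+1$ is unfinished, so
$$k=O\big(2^{(\nu+2)s}\log(s+2)\big),\qquad\text{that is,}\qquad\varepsilon_s=O\big((\log(s+2)/k)^{2/(\nu+2)}\big).$$
Also $k\ge\kappa D^24^s$, so $\log(s+2)=O(\log\log k)$. Finally, $\delta_s=O(k^{-4/(\nu+2)})$, because $4/(\nu+2)\le2$. ∎

### E. Proof of Lemma 4

For $u\in\mathbb R^\nu$, choose a solution $(x_u,\lambda_u)$ of (1) with $C+B^\top B$ in place of $C$ and $\ell-\langle B^\top u,\cdot\rangle$ in place of $\ell$. By Appendix A it exists, and $\lambda_u$ is bounded for bounded $u$. Set $\Theta(u):=Bx_u-u$. Then $(x_u,\lambda_u)$ solves (1) for the game tilted by $\Theta(u)$.

Let $G^{\rm p}_\xi$ denote $G^{\rm p}$ for the game tilted by $\xi$. Take $x\in\mathcal X$ and $\lambda\ge0$, and put $d=x-x_u$. Use the test point $y=(x+x_u)/2$ in both $G^{\rm p}_\xi(\omega)$ and $G^{\rm p}_{\Theta(u)}(x_u,\lambda_u)=0$, and add:
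$$G^{\rm p}_\xi(\omega)\ge\ell(x)+\ell(x_u)-2\ell(y)-\tfrac14\|d\|_Q^2+\tfrac12\big\langle Cd+A^\top(\lambda-\lambda_u)+B^\top(\xi-\Theta(u)),d\big\rangle.$$
Admissibility gives $\ell(x)+\ell(x_u)-2\ell(y)\ge-\frac14\|d\|_P^2$. Hence
$$4G^{\rm p}_\xi(\omega)\ge2\langle\xi-\Theta(u),Bd\rangle-\|Bd\|^2+2\langle\lambda-\lambda_u,Ad\rangle.$$
The first two terms on the right sum to $\|\xi-\Theta(u)\|^2-\|Bx-\xi-u\|^2$. Complementarity at $(x_u,\lambda_u)$ gives $\langle\lambda-\lambda_u,Ad\rangle\ge\langle\lambda-\lambda_u,Ax-b\rangle$. Therefore
$$\|\xi-\Theta(u)\|^2\le\|Bx-\xi-u\|^2+4G^{\rm p}_\xi(\omega)+2\langle\lambda,b-Ax\rangle+2\|\lambda_u\|\,\|(Ax-b)_+\|.\tag{14}$$

For $\omega=(x_{u'},\lambda_{u'})$ and $\xi=\Theta(u')$, the right side of (14) is $\|u'-u\|^2$. Thus $\Theta$ is nonexpansive. For $\omega\in W$ and $u=z-\xi$, (8) bounds the right side by $(4+2\|\lambda_u\|/r)G_z(\omega)$. This proves (5). ∎

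### F. Proof of Theorem 2

The case $\nu=0$ is Theorem 1, so let $\nu\ge1$. Write $\mathbb B(\xi,\varrho)$ for an open ball. For each integer $l\ge1$, define the finite Borel measure
$$m_l(S):=\operatorname{vol}\{u\in\mathbb B(0,l):\Theta(u)\in S\}.$$
The Hardy–Littlewood maximal function of a finite Borel measure is finite almost everywhere [21, Thm. 7.4]. So almost every $\xi$ satisfies
$$\sup_{\varrho>0}\ \varrho^{-\nu}m_l(\mathbb B(\xi,\varrho))<\infty\qquad\text{for all }l.\tag{15}$$
Fix such a $\xi$. Let $Z$ be the union of the initial cubes, and choose $l$ with $Z-\xi\subset\mathbb B(0,l)$.

The center $z$ of a cube kept at stage $s$ satisfies $\min_WG_z\le\gamma_0\le\varepsilon_s$. By (5) and nonexpansiveness, every point $z'$ of that cube satisfies $\|\Theta(z'-\xi)-\xi\|<(\sqrt c+1)\sqrt{\varepsilon_s}$. The cubes have disjoint interiors, so the number kept is at most
$$(\nu/\varepsilon_s)^{\nu/2}\,m_l\big(\mathbb B(\xi,(\sqrt c+1)\sqrt{\varepsilon_s})\big).$$
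By (15), this is bounded in $s$, and hence so is $|\mathcal S_s|$. Using this bound in (13), the proof of Theorem 1(iii) applies with $\nu$ replaced by $0$. ∎

### G. Proof of Lemma 5

We construct $U$ while answering the requests. We maintain a bijective linear isometry $U:V\to V'$ between subspaces, and a matrix $Y\in\mathbb R^{\bar n\times M}$ with columns in $\operatorname{ran}\Pi^\top+V+V'$, such that
$$\Pi Y=I,\qquad Y^\top Uv=Y^\top v\quad(v\in V),\tag{16}$$
$$Y^\top(I-\mathrm P_V)Y=Y^\top(I-\mathrm P_{V'})Y=I.\tag{17}$$
The first equality in (17) follows from (16), by expanding the projectors in an orthonormal basis of $V$ and its image. Initially, $V=V'=\{0\}$ and $Y=\Pi^\top$.

Suppose $Ua$ is requested. If $a\in V$, the answer is already determined. Otherwise, let $v$ be the normalized component of $a$ orthogonal to $V$. Choose a *fresh* unit vector $\tilde v$ orthogonal to $\operatorname{ran}\Pi^\top+V+V'+\mathbb Rv$, which is possible since $\bar n\ge M+2K'$. Set
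$$Uv:=\tilde v,\qquad V\leftarrow V+\mathbb Rv,\qquad V'\leftarrow V'+\mathbb R\tilde v,\qquad Y\leftarrow Y+\tilde vv^\top Y.$$
The update of $Y$ leaves $\Pi Y$ unchanged. It also leaves $Y^\top$ unchanged on $v$ and on the old $V$ and $V'$, and it makes $Y^\top\tilde v=Y^\top v$. So (16) persists. The matrix $(I-\mathrm P_{V'})Y$ is unchanged, so (17) persists. By (17), the squared Frobenius norm of $Y$ grows by $\|Y^\top v\|^2\le1$.

A request for $U^\top a$ is handled symmetrically, by exchanging $V$ with $V'$ and setting $U\tilde v:=v$.

(i) At the end, $\|Y\|_F^2\le M+K'$. Hence some column $f=Ye_j$ has $\|f\|^2\le1+K'/M$. By (16), $\|Uv+cf\|=\|v+cf\|$ for all $v\in V$ and $c\in\mathbb R$. Thus $Uf:=f$ extends $U$ to a well-defined isometry on $V+\mathbb Rf$. Extend it further to an orthogonal matrix. This matrix agrees with every answer given.

(ii) The fresh vectors are orthogonal to each other and to $\operatorname{ran}\Pi^\top$. Let $V_0\subset V$ be the span of those created by requests to $U^\top$, and let $V_1:=V_0\oplus\operatorname{ran}\Pi^\top$. The orthogonal complement of $V_0$ in $V$ is spanned by the vectors $v$ from requests to $U$, and $U$ maps these into $V_1^\perp$. Hence $\|\mathrm P_{V_1}Uu\|\le\|\mathrm P_{V_0}u\|$ for $u\in V$, and
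$$\|\Pi u\|^2=\|\mathrm P_{V_1}u\|^2-\|\mathrm P_{V_0}u\|^2\le\|\mathrm P_{V_1}u\|^2-\|\mathrm P_{V_1}Uu\|^2\le2\|u\|\,\|u-Uu\|.$$
Every $u$ for which $Uu$ was requested lies in $V$. ∎

### H. Proof of Theorem 3

*The game.* Put $\zeta=\min\{\varepsilon,\sqrt{2\delta}\}$, $h=4\sqrt\varepsilon$ and $\alpha=6\cdot2^{\nu/2}\sqrt\zeta\le1/2$. Let $\sigma_1,\dots,\sigma_M$ be the points of $h\mathbb Z^\nu\cap[0,1)^\nu$, so that $M\ge h^{-\nu}$. Let $U$ be orthogonal of size $\bar n=M+4K+2$. The agents are as follows.

1) Agent 1 chooses $(u,u')$ with $\|u\|\le1$ and $u'=Uu$, at zero cost.

2) Agent 2 chooses $(\pi,\theta,\sigma)$, where $\pi\in\mathbb R^M$ is a probability vector, $0\le\theta\le\pi$ and $\sigma=\sum_j\pi_j\sigma_j$. Its cost is $\frac12\sum_j\pi_j\|\sigma_j\|^2-\langle\sigma,x_3\rangle$.

3) Agent 3 chooses $x_3$ in the convex hull of the grid, at cost $\frac12\|x_3\|^2-\langle\sigma,x_3\rangle$.

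4) Agent 4 chooses $x_4\in\mathbb R^{\bar n+M}$ with $\|x_4\|\le3$, at cost $\|x_4\|$.

For $\nu=0$ we have $M=1$, agent 3 is absent and $C=0$. With $Rx:=(u-u',\ \Pi u-\alpha\theta)$, the shared constraints and the objective are
$$\pm Rx-x_4\le0,\qquad\phi=\tfrac12\|Rx\|^2+1-\textstyle\sum_j\theta_j.$$
Only $\mathcal X_1$ depends on $U$.

*The constants.* Slater's condition holds with $u=0$, $\theta=0$ and a small positive $x_4$. We have $\|R\|\le2$, and $\|Rx\|\le\sqrt8$ on $\mathcal X$. Hence $L_\phi=4$ is valid and $0\le\phi\le5$. For $Q=0$ and $Bx=\sigma+x_3$, we get $\|x\|_P^2=\|\sigma-x_3\|^2$, so the pair is admissible. The bounds $\|C\|\le1$, $\|A\|\le\sqrt8$ and $\|P\|\le2$ justify $\kappa=6$. The squared diameters of the factors of $W'$ sum to at most $8+(4+\nu)+\nu+36+8$.

Let $(\lambda^+,\lambda^-)$ be the multiplier of an equilibrium, and put $a=\lambda^++\lambda^-$. If $\|a\|>1$, then $x_4=3a/\|a\|$, and complementarity gives
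$$3\|a\|=\langle\lambda^+-\lambda^-,Rx\rangle\le\sqrt8\|a\|,$$
which is false. So $\|\lambda\|\le\|a\|\le1$, and $r=1$ is valid.

*The hidden equilibrium.* A response of agent 1 is the projection of some point $(a,a')$ onto $\mathcal X_1$. It equals $\frac12(a+U^\top a',\ Ua+a')$, rescaled if necessary so that its first block has norm at most one. Each round therefore needs two products. We add one request for $Uu$ at the output, and choose $U$ by Lemma 5 with $K'=2K+1$.

By (6), $K\le M/(4\alpha^2)$. The vector $f$ of Lemma 5(i) thus satisfies $\|\alpha f\|^2\le2\alpha^2+2\alpha^2K/M\le1$. The point
$$u=u'=\alpha f,\qquad\pi=\theta=e_j,\qquad\sigma=x_3=\sigma_j,\qquad x_4=0,\qquad\lambda=0$$
solves (1) and has $\phi=0$. Hence $\phi^\star=0$.

*The output fails.* Suppose that the output $\omega$ is an $(\varepsilon,\delta)$-solution. Let $\sigma_l$ be a grid point nearest to its component $x_3$. Use the test point $y=((0,0),(e_l,0,\sigma_l),x_3,0)$, for which $Ay=b=0$, and maximize over $\mu$:
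$$\varepsilon\ge G(\omega)\ge\tfrac12\sum_j\pi_j\big(\|\sigma_j-x_3\|^2-\|\sigma_l-x_3\|^2\big)+\|x_4\|+2\|(Ax)_+\|.\tag{18}$$
The sum is nonnegative, and $\|Rx\|\le\|x_4\|+\|(|Rx|-x_4)_+\|\le\|x_4\|+\|(Ax)_+\|$. Together with $\phi\le\delta$, this gives
$$\|Rx\|\le\zeta,\qquad\textstyle\sum_j\theta_j\ge2/3.$$

In each coordinate, $\sigma_l$ is a nearest grid value to $x_3$, at distance at most $h/2$. Every $j$ with $\|\sigma_j-x_3\|_\infty\ge h$ therefore contributes at least $\frac38h^2\pi_j=6\varepsilon\pi_j$ to (18). These indices carry $\pi$-mass at most $1/6$. Since $\theta\le\pi$, the other indices carry $\theta$-mass at least $1/2$, and there are at most $2^\nu$ of them. Hence $\|\theta\|\ge2^{-\nu/2}/2$, and
$$\|\Pi u\|\ge\alpha\|\theta\|-\zeta\ge3\sqrt\zeta-\zeta\ge2\sqrt\zeta.$$
But Lemma 5(ii) gives $\|\Pi u\|^2\le2\|u-Uu\|\le2\zeta$, a contradiction. ∎
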